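# The Limits of Guaranteed Feature Selection When Relevant Features Outnumber Observations

Claude

*Autonomous unpublished manuscript*

We study feature selection when the relevant features far outnumber the $n$ observations. If the features are ordered and their effects vary smoothly, as in the spline-lasso of Guo et al., estimation is still possible. We ask how many features can be selected if the false discovery proportion must stay below $q$ however the response depends on the features. For Gaussian designs and single-index responses, we give matching upper and lower bounds on this number, over all selection rules, when it is much larger than $n^2$. The answer depends on the link only through the variance $\tau^2$ of the largest Gaussian noise that can be factored out of it. For independent features with individually small effects, the lowest attainable level is $\tau^2/(1+\tau^2)$, which is $1-R^2$ for normal errors and zero for $t$ errors. For logistic regression with signal variance $a^2$, it is $\{4\pi^2+o(1)\}/(a^2\log n)$. When $\tau=0$, a smooth cluster of $s$ out of $p$ features can be selected from slightly more than $\log(p/s)$ observations, whereas every knockoff filter needs order $s$.

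KEY WORDS: Deconvolution; False discovery proportion; Knockoffs; Spline-lasso; Variable selection.

## 1. INTRODUCTION

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of $(X,Y)$, where $X\sim N(0,\Sigma)$ is a vector of $p$ ordered features with known covariance, and $Y$ is quantitative or binary. Feature $j$ is *null* if $Y$ is independent of $X_j$ given the other features. Write $H_0$ for the set of null features. Given $q,\alpha\in(0,1)$, a possibly randomized rule that selects a set $\hat R$ is called *valid* if

$$P\big(|\hat R\cap H_0|>q|\hat R|\big)\le\alpha\quad\text{for every conditional law of }Y\text{ given }X.\tag{1}$$

This is the model-X setting of Candès et al. (2018), and (1) keeps the false discovery rate below $q+\alpha$. We are concerned with problems where the number $s$ of relevant features is much larger than $n$.

When the features are ordered, neighboring coefficients can borrow strength from each other. This is the purpose of the fused lasso (Tibshirani et al. 2005) and the smooth-lasso (Hebiri and van de Geer 2011). Guo et al. (2016) proposed the spline-lasso, which minimizes

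$$\frac1n\sum_i(y_i-x_i^Tb)^2+\lambda_1\sum_j|b_j|+\lambda_2\sum_j(b_{j+1}-2b_j+b_{j-1})^2,$$

and a version based on the minimax concave penalty (MCP) of Zhang (2010). In their simulations, the thresholded spline-lasso finds over 90% of 79 relevant features from 71 observations. Their application seeks clusters of weak genetic effects at a given false discovery rate, and they name logistic regression as the next problem. Their work raises two questions.

1. Can such a selection carry a guarantee? Their sign consistency theory requires every nonzero coefficient to clear a threshold. But a fixed amount of signal shared among $s\gg n$ features is typically too thin for any one of them to be tested. A smoother also fills in any null features hidden inside a cluster, so a guarantee should not assume smoothness.

2. If a guarantee is possible, how many features can be selected, and at how low a level $q$?

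This article answers both questions. The idea is that null features add Gaussian noise, independent of the response, to every linear score $b^TX$. A two-dimensional deconvolution therefore bounds their total weight, with an accuracy that does not depend on $p$ or $s$. Conversely, any Gaussian noise in the response can be passed off as signal carried by fewer features. We show that these two arguments meet exactly, through convex duality.

Some related work should be mentioned. Support recovery without structure needs $n$ of order at least $s$; see Ndaoud and Tsybakov (2020). Optimal power under false discovery control has been studied within the class of knockoff filters (Li and Fithian 2021; Spector and Fithian 2022), for Bayesian linear models with $n$ proportional to $p$ (Ahn, Lin, and Mei 2022), and for independent statistics (Nie and Wu 2023). Meinshausen and Rice (2006) bounded the number of nonnull hypotheses from independent $p$-values. Zhang and Janson (2020) used a fitted model to bound the importance of given features. Chen, De, and Servedio (2020) and Carpentier and Verzelen (2021) tested the sparsity of a linear model. To our knowledge, the best power under (1) has not been determined for $s\gg n$.

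Several of our tools are borrowed. Selection through a confidence set for $H_0$ follows Genovese and Wasserman (2006) and Goeman and Solari (2011). The one-sided bound follows Donoho (1988), and the estimation of a Gaussian component by deconvolution was studied by Matias (2002). Unbiased sparsification appears in Wangni et al. (2018) and is related to the $k$-support norm of Argyriou, Foygel, and Srebro (2012). The second moment method with unknown noise level is as in Ingster, Tsybakov, and Verzelen (2010).

Section 2 presents the rule and the main theorems. Section 3 makes a comparison with knockoffs, and Section 4 contains some discussion. All proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

We first define the quantity that governs the problem. We then construct a rule that attains it and show that no valid rule exceeds it. Finally, we turn to independent features and to smooth coefficients.

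Write $\langle b,b'\rangle_\Sigma=b^T\Sigma b'$, with norm $\|\cdot\|_\Sigma$. For $w\in[0,1]^p$, put $w(H)=\sum_{j\in H}w_j$ and $|w|=\sum_jw_j$. The letter $\xi$ denotes an independent standard normal variable. We use two conditions.

**Condition A.** For some $\kappa\ge1$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\sum_k|j-k|\,|\Sigma_{jk}|\le\kappa$ for every $j$.

**Condition B.** Given $X$, the response has law $K(\cdot\mid Z)$, where $Z=X^T\beta$ and $\|\beta\|_\Sigma=1$. The response is not independent of $Z$.

Condition A covers both designs of Guo et al., namely $\Sigma=I$ and $\Sigma_{jk}=0.5^{|j-k|}$. In Condition B, the link $K$ is an arbitrary unknown Markov kernel. This condition serves only to measure power, and validity always means (1). In limit statements $n\to\infty$, and $p$, $\Sigma$, and $\beta$ may vary freely. The quantities $K$, $\kappa$, $\alpha$, and, except in Theorem 3, $q$ are fixed.

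### 2.1 The Gaussian Factor and the Selection Capacity

We say that $K$ has *Gaussian factor* $t\ge0$ if, for some kernel $K'$, the response can be generated as

$$Y\sim K'(\cdot\mid Z+\sqrt t\,\xi).$$

Let $\tau^2$ be the largest such $t$. By Lemma A.1, it exists and is finite.

**Proposition 1.** *Let $a>0$. For the linear model $Y=aZ+e$, we have $\tau^2=\sigma^2/a^2$ if $e\sim N(0,\sigma^2)$, and $\tau=0$ if $e$ has a $t$ distribution. For a binary response, $\tau^2=1/a^2$ if $P(Y=1\mid Z)=\Phi(aZ)$, and $\tau=0$ if $P(Y=1\mid Z)=1/(1+e^{-aZ})$.*

A *$t$-sparsification* of $\beta$ is a random vector $\tilde\beta$ with $E\tilde\beta=\beta$ and $E\|\tilde\beta-\beta\|_\Sigma^2\le t$. Taking the supremum over all of them, define

$$V_t(w)=\sup_{\tilde\beta}\sum_jw_jP(\tilde\beta_j=0),\qquad M(q,t)=\max\big\{|w|:\ w\in[0,1]^p,\ V_t(w)\le q|w|\big\}.$$

We call $M$ the *selection capacity*. If feature $j$ is selected with probability $w_j$, then $V_t(w)$ is the largest expected number of selections that a sparsification can make false. The capacity is the value of a convex program that involves neither $n$ nor $K$.

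One sparsification equals $0$ with probability $t/(1+t)$ and $(1+t)\beta$ otherwise. Hence

$$M(q,t)=0\quad\text{if}\quad q<t/(1+t).\tag{2}$$

### 2.2 The Selection Rule

A *probe* is a vector $b$ with $\|b\|_\Sigma=1$. For $H\subseteq\{1,\ldots,p\}$, let

$$r_H(b)=\operatorname{var}E(b^TX\mid X_{H^c}),\qquad \mathcal H(b,c)=\{H:r_H(b)\ge c\}.$$

Thus $r_H(b)$ is the share of $b^TX$ explained by the features outside $H$.

Split the sample into two halves, the second of size $N=\lfloor n/2\rfloor$. Let $\hat F_b$ be the empirical distribution function of the pairs $(b^Tx_i,y_i)$ in the second half, and let $\mathcal N_v$ be the law of $(\sqrt v\,\xi,0)$. Identifying laws with their distribution functions, set

$$\hat\Gamma(b)=\sup\big\{v\in[0,1]:\ \|\hat F_b-G*\mathcal N_v\|_\infty\le\varepsilon_N\text{ for some bivariate law }G\big\},\tag{3}$$

where $\varepsilon_N^2=32N^{-1}\log\{16(N+1)^3/\alpha\}$. We will see that $\hat\Gamma(b)$ is an upper confidence bound for $1-r_{H_0}(b)$.

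Call $w\in[0,1]^p$ *safe* for a family $\mathcal H$ of sets if

$$w(H)\le q|w|-\sqrt{2|w|/\alpha}\quad\text{for all }H\in\mathcal H.$$

The zero vector is always safe. Let $\operatorname{cap}\mathcal H$ be the largest $|w|$ among safe vectors. The rule has three steps.

1. From the first half, compute any pilot estimate $\hat\beta$ with $\|\hat\beta\|_\Sigma=1$, for example a rescaled spline-lasso. Put $b_0=\hat\beta$. For $k=1,\ldots,N$, let $b_k$ be a probe maximizing $\operatorname{cap}\mathcal H\big(b,(k/N)\langle b,\hat\beta\rangle_\Sigma^2\big)$.

2. From the second half, form $\hat{\mathcal H}=\bigcap_{k=0}^N\mathcal H\big(b_k,1-\hat\Gamma(b_k)\big)$.

3. Take a vector $\hat w$ that is safe for $\hat{\mathcal H}$ and has the largest total weight. Select each feature $j$ independently with probability $\hat w_j$.

The probe $b_k$ is designed for the case $1/(1+\tau^2)=k/N$. The rule needs no knowledge of $K$ or $\tau$.

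**Theorem 1.** *The rule is valid for every $n\ge2$, every $p$, and every pilot. Suppose further that Conditions A and B hold and that $\|\hat\beta-\beta\|_\Sigma\to0$ in probability. Then, for every $\epsilon\in(0,q)$ with $M(q-\epsilon,\tau^2+\epsilon)\to\infty$,*

$$P\big\{|\hat R|\ge(1-\epsilon)\,M(q-\epsilon,\tau^2+\epsilon)\big\}\to1.$$

Apart from consistency of the pilot, no relation between $n$, $s$, and $p$ is required.

### 2.3 An Upper Bound for All Rules

The next result is nonasymptotic. It applies even to rules designed with knowledge of $\beta$ and $K$.

**Theorem 2.** *Suppose Conditions A and B hold. For every $\epsilon\in(0,1)$, every valid rule based on $n$ observations satisfies*

$$P\Big[|\hat R|>\max\big\{M(q+\epsilon,\tau^2),\ 2\kappa^4(10/\epsilon)^{10}n^2\big\}\Big]\le\alpha+\epsilon.$$

Together, Theorems 1 and 2 identify $M(q,\tau^2)$ as the optimal number of selections when it is much larger than $n^2$, up to arbitrarily small changes in its arguments. If $\tau>0$, only the change in $q$ is needed. Indeed, mixing a sparsification with the constant $\beta$ shows that $V_{\tau^2+\epsilon}\le(1+\epsilon/\tau^2)V_{\tau^2}$. The term $\alpha$ cannot be removed, since selecting everything with probability $\alpha$ is valid.

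By (2), a valid rule with $q<\tau^2/(1+\tau^2)$ selects only $O(n^2)$ features, except with probability $\alpha+\epsilon$. This holds for every $\beta$, however smooth.

### 2.4 Independent Features and Logistic Regression

For independent features, the capacity can be made explicit.

**Proposition 2.** *Let $\Sigma=I$ and $t>0$. Then*

$$V_t(w)=\inf_{\lambda>0}\Big\{\frac t{\lambda^2}+\sum_j\Big(\sqrt{w_j}-\frac{|\beta_j|}\lambda\Big)_+^2\Big\}.$$

*Moreover, $M(q,t)\ge\|\beta\|_\infty^{-2}$ whenever $q\ge t/(1+t)$.*

So if $\|\beta\|_\infty^{-2}\gg n^2$, there is a sharp transition at $q=\tau^2/(1+\tau^2)$. For normal errors this level is $1-R^2$, where $R^2=a^2/(a^2+\sigma^2)$. For the probit model it is $1/(1+a^2)$.

The MCP also appears here, in a new role. With concavity parameter one, it is $\mathrm{MCP}_\lambda(u)=\{\lambda^2-(\lambda-|u|)_+^2\}/2$. The least expected number of features in a set $R$ that survive a $t$-sparsification is then

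$$|R|-V_t(1_R)=\sup_{\lambda>0}\ \lambda^{-2}\Big\{2\sum_{j\in R}\mathrm{MCP}_\lambda(\beta_j)-t\Big\}.$$

For logistic regression, every fixed level is attainable. The next theorem shows exactly how fast the level may decrease.

**Theorem 3.** *Let $\Sigma=I$, $\|\beta\|_2=1$, and $Y\in\{0,1\}$ with $P(Y=1\mid X)=1/(1+e^{-aX^T\beta})$. Let $q=c/(a^2\log n)$, with $a,c>0$ fixed.*

1. *If $c<4\pi^2$, every sequence of valid rules satisfies $\limsup P\{|\hat R|>n^2(\log n)^{21}\}\le\alpha$.*

2. *If $c>4\pi^2$, $\|\beta\|_\infty=o(1/\log n)$, and $\|\hat\beta-\beta\|_2^2=o_P(1/\log n)$, the rule of Section 2.2 selects at least $\{1-o_P(1)\}\|\beta\|_\infty^{-2}$ features.*

The rule thus attains the sharp constant without being told that the link is logistic. The constant comes from the poles of the logistic function at $\pm i\pi$.

### 2.5 Second-Stage Thresholding for Smooth Coefficients

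It remains to supply a pilot, and this is where smoothness enters. Let $\Delta^{(2)}\beta$ be the sequence of second differences of $\beta$, after extending $\beta$ by zeros on both sides.

**Condition C.** The support $S$ of $\beta$ has size $s$. For a fixed constant $A$ and an integer $1\le h\le s$,

1. $\|\Delta^{(2)}\beta\|_2\le Ah^{-2}$;
2. $|\{j\in S:|\beta_j|\le u/\sqrt s\}|\le A\sqrt u\,s$ for all $u>0$.

Condition C describes, for example, $s/h$ smooth clusters of length $h$. The second part allows the coefficients to taper to zero at the ends of a cluster. Put

$$n_*=(s/h)\log(ep/s).$$

For $n\ge n_*$, a simple binned pilot suffices. Fix a function $g$ with $|g|\le1$ and $\mu=E\{Zg(Y)\}>0$; the choice $g=\tanh$ works for all models in Proposition 1. Let $\bar\theta$ be the average of $g(y_i)\Sigma^{-1}x_i$ over the first half. Cut $\{1,\ldots,p\}$ into intervals, or bins, with lengths in $[\ell,2\ell)$, where $\ell=\lceil h(n_*/n)^{1/3}\rceil$. Let $\mathcal M$ consist of the vectors that are constant on each bin and nonzero on at most $\lceil2s/\ell\rceil$ bins. Let $\hat\theta$ be a Euclidean projection of $\bar\theta$ on $\mathcal M$, and set $\hat\beta=\hat\theta/\|\hat\theta\|_\Sigma$, or any probe if $\hat\theta=0$.

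When $\tau=0$, the selection step can also be simplified. Order the pilot coefficients as $\hat\beta_{(1)}^2\ge\cdots\ge\hat\beta_{(p)}^2$. Select the first $k$, where $k$ is the largest index with

$$q\,k\,\hat\beta_{(k)}^2>\kappa\,\hat\Gamma(\hat\beta),\tag{4}$$

and select nothing if there is no such index. This is a second-stage threshold of the kind suggested by Guo et al., now with a guarantee. Write $\mathcal I$ for the mutual information between $Z$ and $Y$. It is finite for all models in Proposition 1, provided $\sigma>0$.

**Theorem 4.** *Under Condition A, rule (4) is valid for every pilot. Suppose that Condition B also holds.*

1. *Under Condition C and for $n\ge n_*$, the binned pilot satisfies $E\|\hat\beta-\beta\|_\Sigma^2\le C(n_*/n)^{2/3}$, with $C$ depending only on $(\kappa,A,\mu)$. If $n/n_*\to\infty$ and $\tau=0$, the sensitivity $|\hat R\cap S|/s$ of rule (4) tends to one in probability.*

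2. *Suppose that $\mathcal I<\infty$, $h$ divides $s$, $s/p\to0$, and $A$ is large enough in terms of $\kappa$. If $n/n_*\to0$, then for any rules there are vectors $\beta$ satisfying Condition C for which*
$$P\big(|\hat R\cap S|\ge s/2,\ |\hat R\cap H_0|\le q|\hat R|\big)\to0.$$

Combining Theorems 2 and 4 gives a dichotomy. In the range $n_*\ll n\ll\sqrt s$, valid selection with sensitivity tending to one is possible at every level $q$ if and only if $\tau=0$. For a single cluster, $n\gg\log(ep/s)$ suffices with $t$ errors or a logistic link. With normal errors or a probit link, and $q<\tau^2/(1+\tau^2)$, the sample size must be at least of order $\sqrt s$. The two error laws simulated by Guo et al. lie on opposite sides of this divide.

## 3. COMPARISON WITH KNOCKOFFS

The model-X knockoff filter (Candès et al. 2018) computes statistics $W_j$ with the flip-sign property. It selects $\{j:W_j\ge T\}$ at a threshold $T>0$ satisfying $1+|\{j:W_j\le-T\}|\le q|\{j:W_j\ge T\}|$. One might hope that statistics based on the spline-lasso would let it match the rules above. No choice of statistics can do so.

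**Proposition 3.** *Suppose Condition B holds, and put $\gamma=(1-q)^2/\{4(1+q)^2\}$. For any model-X knockoffs and any statistics, including those that use the true $\beta$ and $K$,*

$$E|\hat R|\le\gamma^{-1}\{n\mathcal I+\log(1+1/\gamma)\}.$$

In the setting of part 1 of Theorem 4, with $\mathcal I<\infty$ and $n_*\ll n\ll s$, the sensitivity of every knockoff filter therefore tends to zero. That of rule (4) tends to one, and both control the false discovery rate under the same assumptions.

## 4. DISCUSSION

When relevant features far outnumber observations, finding them and certifying them are separate tasks. Smoothness determines how many observations are needed to find them. The Gaussian factor of the link determines how many can be certified.

The results have limitations. Theorem 2 is sharp only when the capacity is much larger than $n^2$. Once $n$ exceeds $\sqrt s$, quadratic functionals of $\beta$ become estimable (Kong and Valiant 2018), and we make no claim of optimality there for $\tau>0$. The rule of Section 2.2 involves exponentially many sets and is not claimed to be efficient, although rule (4) needs only a sort and the bivariate bound (3). No constant in the finite-sample bounds has been optimized. Theorem 3 also shows that a sample size free of $s$ can still be very large when $q$ is small.

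Finally, we have proved optimality only for Gaussian designs, but validity extends further. Suppose the features are independent and standardized, with $E|X_j|^3\le\kappa$. By the Berry–Esseen theorem, the proof of validity goes through once $\varepsilon_N$ in (3) is replaced by $\varepsilon_N+\kappa\|b\|_\infty/\sqrt v$. The marginal laws need not be known.

## APPENDIX

For a pair $(U,Y)$ with $U\sim N(0,1)$, let $\Gamma(U,Y)$ be the largest $v$ for which its law has the form $G*\mathcal N_v$. Equivalently, $e^{v\omega^2/2}Ee^{i\omega U+i\omega'Y}$ is a characteristic function. The largest $v$ exists by Lévy's continuity theorem. Clearly $\Gamma\le1$, with equality only if $U$ and $Y$ are independent.

### Proof of Theorem 1

We begin with three lemmas.

**Lemma A.1.** *Under Condition B, the largest Gaussian factor exists, is finite, and satisfies $\Gamma(Z,Y)=\tau^2/(1+\tau^2)$. If $U=cZ+\sqrt{1-c^2}\,\xi$ with $|c|\le1$, then $\Gamma(U,Y)\le1-c^2/(1+\tau^2)$.*

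*Proof.* Suppose $Y$ is generated from $Z^*=Z+\sqrt t\,\xi$. Then $Z-Z^*/(1+t)$ is normal with variance $t/(1+t)$ and is independent of $(Z^*,Y)$. So $\Gamma(Z,Y)\ge t/(1+t)$.

Conversely, let $v=\Gamma(Z,Y)<1$. Realize $Z=U_0+\sqrt v\,\xi$ with $\xi$ independent of $(U_0,Y)$. Then $U_0\sim N(0,1-v)$. Put $Z^*=U_0/(1-v)$. The difference $Z^*-Z$ is normal, independent of $Z$, and has variance $v/(1-v)$. Also $Y$ is independent of $Z$ given $Z^*$. So $v/(1-v)$ is a Gaussian factor, which proves the first claim.

For the second, we may assume $c\ne0$. We have

$$Ee^{i\omega U+i\omega'Y}=e^{-(1-c^2)\omega^2/2}\,Ee^{ic\omega Z+i\omega'Y}.$$

Hence $\{\Gamma(U,Y)-1+c^2\}/c^2\le\Gamma(Z,Y)$, which is the stated bound. ∎

Let $F_b$ be the distribution function of $(b^TX,Y)$. The Vapnik–Chervonenkis inequality for quadrants (Devroye, Györfi, and Lugosi 1996, Theorem 12.5) states that

$$P(\|\hat F_b-F_b\|_\infty>u)\le8(N+1)^2e^{-Nu^2/32}.$$

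The probes depend only on the first half of the sample. So $D_N=\max_{0\le k\le N}\|\hat F_{b_k}-F_{b_k}\|_\infty$ satisfies

$$P(D_N>\varepsilon_N)\le\alpha/2,\qquad P(D_N>2\varepsilon_N)\to0.\tag{A.1}$$

**Lemma A.2.** *Under Condition B, uniformly in $0\le k\le N$,*
$$1-\hat\Gamma(b_k)\ge\langle b_k,\beta\rangle_\Sigma^2/(1+\tau^2)-o_P(1).$$

*Proof.* With $c=\langle b,\beta\rangle_\Sigma$, the function $F_b$ is the distribution function $F^{(c)}$ of the pair $(U,Y)$ in Lemma A.1. Suppose the claim fails. By (A.1), there are $\eta>0$ and sequences $c_l$, $v_l$, $G_l$ with

$$\|F^{(c_l)}-G_l*\mathcal N_{v_l}\|_\infty\to0,\qquad v_l\ge1-c_l^2/(1+\tau^2)+\eta.$$

Along a subsequence, $c_l\to c$ and $v_l\to v$, and $G_l*\mathcal N_{v_l}$ converges weakly to $F^{(c)}$. The characteristic functions of $G_l$ then converge to $e^{v\omega^2/2}$ times that of $F^{(c)}$. This limit is continuous, so it is a characteristic function. That contradicts Lemma A.1. ∎

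**Lemma A.3.** *Let $\nu=(1-q)/(3\kappa^2)$. If $w\in[0,1]^p$ and $|w|\ge2/(1-q)$, then for every probe $b$ there is a set $H$ with $w(H)\ge q|w|$ and $r_H(b)\ge\nu$.*

*Proof.* Split the features into consecutive groups, closing a group as soon as its weight reaches $(1-q)|w|/2$. There are at most $3/(1-q)$ groups, each of weight at most $(1-q)|w|$. Since $\|\Sigma b\|_2^2\ge1/\kappa$, some group $B$ has $\|(\Sigma b)_B\|_2^2\ge(1-q)/(3\kappa)$. For $H=B^c$, we get $r_H(b)=(\Sigma b)_B^T\Sigma_{BB}^{-1}(\Sigma b)_B\ge\nu$. ∎

We now prove the theorem.

*Validity.* Let the conditional law of $Y$ be arbitrary. Since $X$ has a positive density, the intersection property of conditional independence shows that $Y$ is independent of $X_{H_0}$ given $X_{H_0^c}$. The residual $b^TX-E(b^TX\mid X_{H_0^c})$ is therefore independent of $(X_{H_0^c},Y)$. It is normal with variance $v=1-r_{H_0}(b)$, so $F_b=G*\mathcal N_v$ for some $G$. By (A.1), with probability at least $1-\alpha/2$,

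$$1-r_{H_0}(b_k)\le\hat\Gamma(b_k)\quad\text{for all }k,\tag{A.2}$$

that is, $H_0\in\hat{\mathcal H}$.

Condition on data for which (A.2) holds and $\hat w\ne0$. Then $|\hat R\cap H_0|-q|\hat R|$ has mean at most $-\sqrt{2|\hat w|/\alpha}$ and variance at most $|\hat w|$. By Chebyshev's inequality, it is positive with probability at most $\alpha/2$. This proves (1).

*Power.* Put $t=\tau^2+\epsilon$ and $M=M(q-\epsilon,t)$, and let $w^*$ attain $M$. Define

$$\mathcal F=\{H:w^*(H)>(q-\epsilon)M\},\qquad \mathcal C=\operatorname{conv}\bigcup_{H\in\mathcal F}\{\beta':\beta'_H=0,\ \|\beta'\|_\Sigma^2\le1+t\}.$$

If $\beta$ belonged to $\mathcal C$, the corresponding mixture would be a $t$-sparsification, and it would give $V_t(w^*)>(q-\epsilon)M$. Hence $\beta\notin\mathcal C$.

The set $\mathcal C$ is compact and convex. Also, $r_H(b)$ is the squared $\Sigma$-norm of the $\Sigma$-orthogonal projection of $b$ on $\{\beta':\beta'_H=0\}$. So the support function of $\mathcal C$ is $\max_{H\in\mathcal F}\{(1+t)r_H(b)\}^{1/2}$. By strict separation, there is a probe $b^*$ with

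$$r_H(b^*)<\langle b^*,\beta\rangle_\Sigma^2/(1+t)\quad\text{for all }H\in\mathcal F.\tag{A.3}$$

Lemma A.3, applied to $w^*$, then gives $\langle b^*,\beta\rangle_\Sigma^2\ge\nu$ for large $n$.

Choose $k$ so that $\rho=k/N$ converges to the midpoint of $1/(1+t)$ and $1/(1+\tau^2)$. For every probe,
$$|\langle b,\hat\beta\rangle_\Sigma^2-\langle b,\beta\rangle_\Sigma^2|\le2\|\hat\beta-\beta\|_\Sigma=o_P(1).$$
The following statements hold with probability tending to one.

First, $\rho\langle b^*,\hat\beta\rangle_\Sigma^2\ge\langle b^*,\beta\rangle_\Sigma^2/(1+t)$. By (A.3), the family $\mathcal H(b^*,\rho\langle b^*,\hat\beta\rangle_\Sigma^2)$ is disjoint from $\mathcal F$. Since $\epsilon M\ge\sqrt{2M/\alpha}$ eventually, $w^*$ is safe for it. By the choice of $b_k$, the family $\mathcal H_k=\mathcal H(b_k,\rho\langle b_k,\hat\beta\rangle_\Sigma^2)$ has $\operatorname{cap}\mathcal H_k\ge M$.

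Second, apply Lemma A.3 to $b_k$ and a safe vector attaining $\operatorname{cap}\mathcal H_k$. The resulting set cannot belong to $\mathcal H_k$, so $\langle b_k,\hat\beta\rangle_\Sigma^2\ge\nu$. Lemma A.2 now gives

$$1-\hat\Gamma(b_k)\ge\frac{\langle b_k,\hat\beta\rangle_\Sigma^2}{1+\tau^2}-o_P(1)\ge\rho\langle b_k,\hat\beta\rangle_\Sigma^2.$$

Thus $\hat{\mathcal H}\subseteq\mathcal H_k$, and $|\hat w|\ge M$. Given the data, $|\hat R|$ has mean $|\hat w|$ and variance at most $|\hat w|$. Chebyshev's inequality completes the proof. ∎

### Proof of Theorem 2

If $\tau=0$, then $V_0(w)=w(S^c)$, where $S$ is the support of $\beta$, and $S^c\subseteq H_0$. So $|\hat R\cap H_0|\le q|\hat R|$ implies $|\hat R|\le M(q,0)$, and the result follows from (1).

Now let $t=\tau^2>0$ and $\zeta=\epsilon/10$. Let $m$ be the least integer exceeding the maximum in the theorem. We may assume $m\le p$, and we must bound $P(|\hat R|\ge m)$.

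*Step 1: A least favorable sparsification.* The vectors $\pi=(P(\tilde\beta_j=0))_j$ arising from $t$-sparsifications form a convex set. Since $m>M(q+\epsilon,t)$, the minimax theorem gives

$$\sup_\pi\min_{|w|=m}\pi^Tw=\min_{|w|=m}V_t(w)>(q+\epsilon)m,$$

where $w$ ranges over $[0,1]^p$. Averaging over subsets of size $m$, we obtain one $t$-sparsification $\beta+d$ with

$$\sum_{j\in R}\pi_j\ge(q+10\zeta)|R|\quad\text{whenever }|R|\ge m.\tag{A.4}$$

Note that $E\|d\|_2^2\le\kappa t$.

*Step 2: Independent bounded blocks.* Put $L=\lceil\kappa^2/\zeta\rceil$. Cut the features into blocks $B$ at every $L$th position, with a uniformly random offset. Features $j$ and $k$ are separated with probability at most $|j-k|/L$. By Condition A, the expected block-diagonal part of $\Sigma$ is within $\kappa/L$ of $\Sigma$ in operator norm. So we can fix an offset with

$$\sum_BE\,d_B^T\Sigma_{BB}d_B\le(1+\zeta)t.$$

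Put $\eta=L\kappa t/(\zeta m)$. Independently for each block, construct $\delta_B$ as follows. Draw a fresh copy of $d_B$. Let $\mathcal E_B$ be the event that $\|d_B\|_2^2>\eta$ or that an independent coin with success probability $\zeta$ succeeds. On $\mathcal E_B$, replace $d_B$ by the constant $E(d_B\mid\mathcal E_B)$. Finally, multiply by an independent Bernoulli variable with mean $1-3\zeta$.

Then $E\delta_B=0$. Since $E(d_B1_{\mathcal E_B})=-E(d_B1_{\mathcal E_B^c})$ and $P(\mathcal E_B)\ge\zeta$, we have $\|\delta_B\|_2^2\le\eta/\zeta^2$. By independence and Jensen's inequality,

$$E\|\delta\|_\Sigma^2\le(1-3\zeta)(1+\zeta)t\le(1-2\zeta)t.$$

Let $H_\delta=\{j:\beta_j+\delta_j=0\}$. For $j\in B$,
$$P(j\in H_\delta)\ge\pi_j-4\zeta-P(\|d_B\|_2^2>\eta).$$
By Markov's inequality, $\sum_B|B|\,P(\|d_B\|_2^2>\eta)\le L\kappa t/\eta=\zeta m$. So (A.4) gives $E|R\cap H_\delta|\ge(q+5\zeta)|R|$ whenever $|R|\ge m$. Hoeffding's inequality over the blocks yields

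$$P(|R\cap H_\delta|\le q|R|)\le e^{-50\zeta^2m/L}\le e^{-50n^2/\zeta^7}\quad\text{whenever }|R|\ge m.\tag{A.5}$$

Put $u=\Sigma^{1/2}\delta/\sqrt t=\sum_Bu^B$, where $u^B$ is the contribution of block $B$. Let

$$\gamma=\frac{\kappa\eta}{\zeta^2t}\le\frac{2\kappa^4}{\zeta^4m}\le\frac{\zeta^6}{n^2}.$$

Then $\|u^B\|_2^2\le\gamma$. For a fixed vector $v$, the independent terms $v^Tu^B$ are bounded by $\{\eta/(\zeta^2t)\}^{1/2}\|(\Sigma^{1/2}v)_B\|_2$. The squares of these bounds sum to at most $\gamma\|v\|_2^2$. Therefore

$$Ee^{v^Tu}\le e^{\gamma\|v\|_2^2/2},\qquad\operatorname{cov}(u)\preceq\gamma I.\tag{A.6}$$

Since $\operatorname{tr}\operatorname{cov}(u)\le1$, we get

$$\operatorname{var}\|u\|_2^2\le\sum_BE\|u^B\|_2^4+2\operatorname{tr}\{\operatorname{cov}(u)^2\}\le3\gamma.$$

The event $\mathcal A=\{\|u\|_2^2\le1-\zeta\}$ thus has probability at least $1-3\gamma/\zeta^2\ge1-3\zeta^4$.

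*Step 3: The mixture is indistinguishable from the truth.* Let $K'$ be the kernel associated with the factor $t$. For $\delta$ in $\mathcal A$, let $P_\delta$ be the law of the sample when

$$Y\sim K'(\cdot\mid Z^*),\qquad Z^*=X^T(\beta+\delta)+(t-\|\delta\|_\Sigma^2)^{1/2}\xi.$$

The true law $P_0$ corresponds to $\delta=0$. Under $P_\delta$, every feature in $H_\delta$ is null. We may include $Z^*$ in each observation. The likelihood ratio $\mathcal L_\delta=dP_\delta/dP_0$ then depends only on the pairs $(X,Z^*)$.

Set $\tilde X=\Sigma^{-1/2}X$ and $e=(Z^*-X^T\beta)/\sqrt t$. Under $P_\delta$, we have $e=u^T\tilde X+(1-\|u\|_2^2)^{1/2}\xi$. By Mehler's formula, the likelihood ratio of one observation is

$$\sum_{k\ge0}\|u\|_2^k\,\psi_k(u^T\tilde X/\|u\|_2)\,\psi_k(e),$$

where the $\psi_k$ are the orthonormal Hermite polynomials. It follows that

$$E_0\,\mathcal L_\delta\mathcal L_{\delta'}=(1-u^Tu')^{-n}.\tag{A.7}$$

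Let $Q$ be the joint law under which $\delta$ is drawn conditionally on $\mathcal A$ and the sample is drawn from $P_\delta$. Let $\bar{\mathcal L}$ be the likelihood ratio of its sample marginal with respect to $P_0$.

Take independent copies $u,u'$ and put $T=nu^Tu'/\zeta$. When both satisfy $\mathcal A$, the right side of (A.7) is at most $e^{|T|}$. Given $u'$ with $\|u'\|_2\le1$, (A.6) shows that $T$ is sub-Gaussian with variance proxy $n^2\gamma/\zeta^2\le\zeta^4$. Hence

$$Ee^{|T|}\le1+(ET^2)^{1/2}(Ee^{2|T|})^{1/2}\le1+4\zeta^2.$$

Therefore $E_0\bar{\mathcal L}^2\le(1+4\zeta^2)/(1-3\zeta^4)^2\le1+5\zeta^2$. The sample laws under $Q$ and $P_0$ are thus within $2\zeta$ in total variation.

*Step 4: The rule cannot avoid the null features.* Consider the event

$$\mathcal G=\{|\hat R|\ge m,\ |\hat R\cap H_\delta|\le q|\hat R|\}.$$

If the sample is drawn from $P_0$ independently of $\delta$, then (A.5) bounds the probability of $\mathcal G$ by $e^{-50n^2/\zeta^7}/P(\mathcal A)$. By (A.7), $E_0\mathcal L_\delta^2\le\zeta^{-n}$ on $\mathcal A$. The Cauchy–Schwarz inequality gives

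$$Q(\mathcal G)\le\big(2\zeta^{-n}e^{-50n^2/\zeta^7}\big)^{1/2}\le\zeta.$$

Validity under each $P_\delta$ gives $Q(|\hat R\cap H_\delta|>q|\hat R|)\le\alpha$. So $Q(|\hat R|\ge m)\le\alpha+\zeta$, and Step 3 yields $P_0(|\hat R|\ge m)\le\alpha+3\zeta$. ∎

### Proof of Theorem 3

*Part 1.* We construct a link that is indistinguishable from the logistic link but has a Gaussian factor. Fix $c'$ and $\theta$ with $c<c'<4\pi^2$ and $1/(2\pi)<\theta<2\pi/c'$. Put

$$v=c'/\log n,\qquad\Omega=\theta\log n,\qquad\gamma=\pi-c'\theta/2>0.$$

Then $e^{-2\pi\Omega}=o(1/n)$, and $v\omega^2/2-\pi\omega\le-\gamma\omega$ on $[0,\Omega]$. The logistic function has the classical representation

$$\Lambda(z)=\frac1{1+e^{-z}}=\frac12+\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega.$$

Define

$$f(z)=\frac12+\int_0^\Omega e^{v\omega^2/2}\,\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega.$$

Then $Ef(z+\sqrt v\,\xi)=\Lambda(z)+O(e^{-\pi\Omega})$, uniformly in $z$.

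We next check that $f$ takes values in $[0,1]$ on a long interval. Write

$$f(z)-\frac12=\frac1{2i}\,\mathrm{p.v.}\!\int_{-\Omega}^{\Omega}\frac{e^{v\omega^2/2+i\omega z}}{\sinh\pi\omega}\,d\omega.$$

For $z\ge0$, close the contour by a rectangle of height $3/2$. The half residue at $0$ contributes $1/2$, and the residue at $i$ contributes $-e^{-z-v/2}$. On the top side, $|\sinh\pi\omega|=\cosh(\pi\operatorname{Re}\omega)$. Bounding the top and the two vertical sides gives

$$f(z)=1-e^{-z-v/2}+O(e^{-3z/2})+O(e^{-\gamma\Omega}),$$

with constants free of $n$ and $z$. So $f$ is uniformly bounded, and for a large constant $z_0$ and all large $n$, it takes values in $[0,1]$ on $[z_0,\gamma\Omega/2]$. On $[0,z_0]$, it converges uniformly to $\Lambda$ by dominated convergence. Since $f(-z)=1-f(z)$, we have $0\le f\le1$ on $|z|\le\gamma\Omega/2$ for large $n$.

Let $\tilde f$ be $f$ clipped to $[0,1]$, and put $\tilde\Lambda(z)=E\tilde f(z+\sqrt v\,\xi)$. Then

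$$|\tilde\Lambda(z)-\Lambda(z)|\le Ce^{-\pi\Omega}+C\,P(|z+\sqrt v\,\xi|>\gamma\Omega/2).$$

Also $1/\{\Lambda(z)(1-\Lambda(z))\}\le4e^{|z|}$. The chi-squared divergence between single observations under the links $\tilde\Lambda(aZ)$ and $\Lambda(aZ)$ is therefore at most

$$4E\big[e^{a|Z|}\{\tilde\Lambda(aZ)-\Lambda(aZ)\}^2\big]\le C'e^{-2\pi\Omega}+C'e^{-\Omega^2/C'}=o(1/n).$$

So the total variation distance between the two laws of the sample tends to zero.

The new link satisfies Condition B and has Gaussian factor $t=v/a^2$. With $\epsilon=(\log n)^{-2}$, we have $q+\epsilon<t/(1+t)$ for large $n$, so its capacity at level $q+\epsilon$ vanishes by (2). Theorem 2 applies with $\kappa=1$, and $2(10/\epsilon)^{10}\le(\log n)^{21}$ eventually. This proves part 1.

*Part 2.* Let $\varphi$ be the standard normal density. Moving the contour to $\operatorname{Im}z=2\pi/a$ crosses one pole, at $i\pi/a$. As $\omega\to\infty$, this gives

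$$\Psi(\omega):=E\big(1_{\{Y=0\}}e^{i\omega Z}\big)=\int\frac{e^{i\omega z}\varphi(z)}{1+e^{az}}\,dz=-\frac{2\pi i}a\,\varphi\Big(\frac{i\pi}a\Big)e^{-\pi\omega/a}+O(e^{-2\pi\omega/a}).\tag{A.8}$$

Fix $\lambda\in(0,1)$ and take $\omega=\lambda a(\log n)/(2\pi)$. Put $c_n=\hat\beta^T\beta$, so that $1-c_n=o_P(1/\log n)$. With $F=F_{\hat\beta}$,

$$\Big|\int e^{i\omega u}F(du,0)\Big|=e^{-(1-c_n^2)\omega^2/2}|\Psi(c_n\omega)|=n^{-\lambda/2+o_P(1)}.$$

Let $F'=G*\mathcal N_v$ be any law admitted in (3) for $b=\hat\beta$. Then $|\int e^{i\omega u}F'(du,0)|\le e^{-v\omega^2/2}$. By (A.1), with probability tending to one, all such laws satisfy $\|F-F'\|_\infty\le3\varepsilon_N$. Integrate by parts on $|u|\le\log n$, and bound the mass outside this interval using the standard normal marginal of $F$. The two integrals then differ by at most

$$C\varepsilon_N(1+\omega\log n)+2P(|\xi|\ge\log n)=n^{-1/2+o(1)}.$$

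Hence $e^{-v\omega^2/2}\ge n^{-\lambda/2+o_P(1)}$, uniformly over the admitted $v$. That is, $v\le\{4\pi^2/\lambda+o_P(1)\}/(a^2\log n)$. As $\lambda$ is arbitrary,

$$\hat\Gamma(\hat\beta)\le\frac{4\pi^2+o_P(1)}{a^2\log n}.$$

Every $H\in\hat{\mathcal H}$ satisfies $\|\hat\beta_H\|_2^2=1-r_H(\hat\beta)\le\hat\Gamma(\hat\beta)$. By the assumption on the pilot, $\|\beta_H\|_2^2$ also obeys the last displayed bound. Take $w_j=\beta_j^2/\|\beta\|_\infty^2$. This vector is safe if $\|\beta_H\|_2^2\le q-\sqrt{2/\alpha}\,\|\beta\|_\infty$ for all $H\in\hat{\mathcal H}$, which holds with probability tending to one. Then $|\hat w|\ge\|\beta\|_\infty^{-2}\to\infty$, and Chebyshev's inequality finishes the proof. ∎

### Proof of Theorem 4

For every probe and every $H$,

$$1-r_H(b)=\min_{\beta'_H=0}\|b-\beta'\|_\Sigma^2\ge\|b_H\|_2^2/\kappa.$$

On the event (A.2), the number of null features among the first $k$ is thus at most $\kappa\hat\Gamma(\hat\beta)/\hat\beta_{(k)}^2$. By (4), this is less than $qk$, which proves validity.

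*Part 1.* The risk bound uses standard arguments. By summation by parts, the first differences of $\beta$ satisfy

$$\|\Delta\beta\|_2^2\le\|\beta\|_2\|\Delta^{(2)}\beta\|_2\le\sqrt\kappa\,Ah^{-2}.$$

Let $\bar\beta$ be obtained by averaging $\beta$ within bins. The discrete Poincaré inequality gives $\|\beta-\bar\beta\|_2\le C(\ell-1)/h$. At most $2s/\ell$ bins have more than half of their entries in $S$. On any other bin $B$, we have $\|\bar\beta_B\|_2^2\le2\|\beta_B-\bar\beta_B\|_2^2$. So some $\theta^\circ\in\mathcal M$ satisfies

$$\|\theta^\circ-\mu\beta\|_2\le C(\ell-1)/h\le C(n_*/n)^{1/3}.$$

Since $E(X\mid Z,Y)=\Sigma\beta Z$, we have $E\bar\theta=\mu\beta$. Let $e_1,\ldots,e_D$ be the inner products of $\bar\theta-\mu\beta$ with the normalized indicators of the bins. As $|g|\le1$, they are sub-Gaussian, with $Ee^{ne_l^2/C}\le2$. Let $T$ be the sum of the $J$ largest $e_l^2$, where $J=\min(D,\lceil2s/\ell\rceil)$. Jensen's inequality gives

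$$ET\le CJ\log(2D/J)/n\le C'(h/\ell)\,n_*/n\le C'(n_*/n)^{2/3}.$$

By the definition of a projection, $\|\hat\theta-\theta^\circ\|_2^2\le2(\hat\theta-\theta^\circ)^T(\bar\theta-\theta^\circ)$. Hence

$$\|\hat\theta-\theta^\circ\|_2\le2\|\theta^\circ-\mu\beta\|_2+2\sqrt{2T}.$$

The risk bound follows because $\|\hat\beta-\beta\|_\Sigma\le2\|\hat\theta-\mu\beta\|_\Sigma/\mu$.

Now let $n/n_*\to\infty$ and $\tau=0$. Lemma A.2 gives $\hat\Gamma(\hat\beta)=o_P(1)$. For a small fixed $u>0$, put $R_u=\{j:|\hat\beta_j|\ge u/(2\sqrt s)\}$. By Condition C,

$$|S\setminus R_u|/s\le A\sqrt u+4\|\hat\beta-\beta\|_2^2/u^2=A\sqrt u+o_P(1).$$

With probability tending to one, $k=|R_u|$ is at least $s/2$, so that $k\hat\beta_{(k)}^2\ge u^2/8$ and (4) holds. Then $\hat R\supseteq R_u$. Since $u$ is arbitrary, the sensitivity tends to one.

*Part 2.* Put $J=s/h$ and $D=\lfloor p/s\rfloor$. Take $J$ disjoint segments, each made of $D$ slots of length $h$. Independently in each segment, choose a slot uniformly and place in it the values $\sin^2\{\pi j/(h+1)\}$, $1\le j\le h$. The resulting vector has $\Sigma$-norm of order $\sqrt s$. It has at most $3s$ nonzero second differences, each $O(h^{-2})$. A fraction $O(\sqrt u)$ of its nonzero entries lie below $u$. After normalization, it therefore satisfies Condition C.

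Let $Q$ be the joint law of this $\beta$ and the sample. Let $Q_0$ be the law under which $\beta$, the features, and the responses are independent with the same marginals. The Kullback–Leibler divergence of $Q$ from $Q_0$ is $n\mathcal I$. The event in the theorem implies

$$\mathcal G=\{|\hat R\cap S|\ge s/2,\ |\hat R|\le s/(1-q)\}.$$

Under $Q_0$, condition on a set $\hat R$ of size at most $s/(1-q)$. The fractions $f_1,\ldots,f_J$ of the chosen slots that it covers are independent, and $\sum_lEf_l\le J/\{(1-q)D\}$. By convexity, $ED^{f_l}\le\exp(D\,Ef_l)$. Markov's inequality gives $Q_0(\mathcal G)\le D^{-J/2}e^{J/(1-q)}$. By Fano's inequality,

$$Q(\mathcal G)\le\frac{n\mathcal I+\log2}{(J/2)\log D-J/(1-q)}\to0.\qquad∎$$

### Proofs of the Propositions

*Proof of Proposition 1.* Write $\Gamma=\Gamma(Z,Y)$. For normal errors, $\sigma^2/a^2$ is clearly a Gaussian factor. It is the largest by Lemma A.1, because $\Gamma\le E\operatorname{var}(Z\mid Y)=\sigma^2/(a^2+\sigma^2)$.

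For any error law, $|Ee^{i\omega(Y-aZ)}|\le e^{-a^2\Gamma\omega^2/2}$. A $t$ distribution is a scale mixture of normals with arbitrarily small variances. For each $v>0$, its characteristic function is thus at least a positive multiple of $e^{-v\omega^2/2}$, which forces $\Gamma=0$. In the same way, $|\Psi(\omega)|\le e^{-\Gamma\omega^2/2}$ and (A.8) force $\Gamma=0$ for the logistic link.

For the probit link, we can take $Y=1\{Z+\xi/a>0\}$, so $\tau^2\ge1/a^2$. Conversely, suppose $\Phi(az)=Ef(z+\sqrt t\,\xi)$ with $0\le f\le1$. The derivative of the right side is at most $(2\pi t)^{-1/2}$. At $z=0$, this gives $t\le1/a^2$. ∎

*Proof of Proposition 2.* A variable with mean $\beta_j\ne0$ that vanishes with probability $\pi_j$ has variance at least $\beta_j^2\pi_j/(1-\pi_j)$, with equality for a two-point law. If $\beta_j=0$, then $\pi_j=1$ costs nothing. Thus $V_t(w)$ is the maximum of $\sum_jw_j\pi_j$ subject to

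$$\sum_{j:\beta_j\ne0}\beta_j^2\,\frac{\pi_j}{1-\pi_j}\le t.$$

This convex program is strictly feasible. The formula follows from Lagrange duality with multiplier $\lambda^{-2}$, since

$$\sup_{0\le\pi<1}\Big\{w_j\pi-\frac{\beta_j^2}{\lambda^2}\frac\pi{1-\pi}\Big\}=\Big(\sqrt{w_j}-\frac{|\beta_j|}\lambda\Big)_+^2.$$

As $\sum_j\beta_j^2=1$, the constraint and Jensen's inequality give $\sum_j\beta_j^2\pi_j\le t/(1+t)$. So $w_j=\beta_j^2/\|\beta\|_\infty^2$ satisfies $V_t(w)\le|w|\,t/(1+t)$, and $|w|=\|\beta\|_\infty^{-2}$. ∎

*Proof of Proposition 3.* Let $Q_0$ be the law under which the responses keep their marginal law but are independent of the features and knockoffs. Knockoffs are independent of the responses given the features, so the Kullback–Leibler divergence of the true law from $Q_0$ is $n\mathcal I$.

Under $Q_0$, every feature is null. Given the magnitudes $|W_j|$, the signs of the nonzero $W_j$ are then independent fair coins (Candès et al. 2018, Lemma 3.3). If $\hat R$ is nonempty, there is a $k\ge|\hat R|$ such that the $k$ statistics of largest magnitude are nonzero, and at most a fraction $q/(1+q)$ of them are negative. For a given $k$, Hoeffding's inequality bounds the probability of this by $e^{-2\gamma k}$. Hence

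$$E_{Q_0}e^{\gamma|\hat R|}\le1+\sum_{k\ge1}e^{-\gamma k}\le1+1/\gamma.$$

The Donsker–Varadhan inequality $\gamma E|\hat R|\le n\mathcal I+\log E_{Q_0}e^{\gamma|\hat R|}$ completes the proof. ∎
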